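# Lightweight Dataset Pruning Runs on Minibatch Noise: Sharp Thresholds for the Dyn-Unc and DUAL Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dyn-Unc and DUAL scores rank training examples by how much their predictions vary in a sliding window, averaged over a scoring run. Their theoretical support concerns a single window, two data points, and full-batch gradient descent. We ask how long the run must be before the *averaged* scores, which the algorithms actually use, retain the support vectors. We answer this question for logistic regression on $n$ uniform points of a sphere labeled by a halfspace. The answer is governed by minibatch noise. With full batches, both scores discard every support vector for $n^{3-\epsilon}$ epochs, at every positive pruning ratio. With minibatches, the coreset switches from containing no support vector to containing all of them at a sharp threshold. The threshold is an explicit constant times $n$ under random reshuffling, and an explicit constant times $n^{3/5}$ under sampling with replacement. DUAL always crosses it first, and its speedup tends to $4$ and $2^{6/5}$, respectively, as the learning rate decreases. Finally, recording predictions during the forward pass instead of at the end of each epoch reduces the reshuffling threshold to $\Theta(n^{3/5})$.

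## 1. Introduction

Dataset pruning saves computation only if the important examples can be found cheaply. For scores built from training dynamics, the main cost is the number of epochs in the scoring run.

Dyn-Unc (He et al., 2024) computes the standard deviation of an example's predicted probability in a sliding window, and averages it over all windows. DUAL (Cho et al., 2025) weights each window by the difficulty of the example, and works well with much shorter runs. To explain this, Cho et al. study gradient descent on two separable points and ask when the support vector obtains the higher score. They show that this happens earlier for DUAL than for Dyn-Unc.

However, their theorem compares scores within one window, whereas the algorithms average over all windows. An average remembers the start of training. An easy example whose prediction rises from $1/2$ to $1$ keeps the credit for that rise, while a support vector of a large dataset stays near $1/2$ for a very long time. This raises a basic question:

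> *What makes the averaged scores select the support vectors, and how many epochs does it take?*

We answer it for random linearly separable data. The support vectors earn essentially all of their score from **minibatch noise**. As a result, the required number of epochs depends polynomially on two implementation choices: how batches are drawn and when predictions are recorded. Table 1 summarizes the results.

**Table 1.** Epochs needed before the coreset contains the support vectors. The last column is the limiting speedup of DUAL over Dyn-Unc for small learning rates.

| Batches | Predictions recorded | Epochs | Speedup |
|---|---|---|---|
| Full batch | End of epoch | more than $n^{3-\epsilon}$ | not determined |
| Reshuffled | End of epoch | $(\mathrm{const}+o(1))\,n$ | $4$ |
| With replacement | End of epoch | $(\mathrm{const}+o(1))\,n^{3/5}$ | $2^{6/5}$ |
| Reshuffled | Forward pass | $\Theta(n^{3/5})$ | not determined |

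## 2. Related Works

**Scores from training dynamics.** Forgetting (Toneva et al., 2019) and EL2N (Paul et al., 2021) measure difficulty. Chang et al. (2017) weight examples by the variance of their predictions along stochastic gradient descent (SGD), and Swayamdipta et al. (2020) use this variability to map datasets. Dyn-Unc and DUAL are windowed versions of this idea, and DUAL has since been applied to pseudo-labeled data (Cho et al., 2026). The closest result to ours is Theorem 3.1 of Cho et al. (2025), from which we take both the support-vector criterion and the comparison of crossing times. That theorem orders two single-window crossing times for two points. We treat the averaged scores on $n$ points under SGD, and determine both times asymptotically.

**Theory of data pruning.** Sorscher et al. (2022), Ayed & Hayou (2023), Kolossov et al. (2024) and Dohmatob et al. (2025) analyze training on a subset chosen by a given score or probe model. We study the preceding stage, in which the optimizer produces the score.

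**Dynamics of SGD.** On separable data, gradient descent and SGD converge in direction to the maximum-margin classifier (Soudry et al., 2018; Nacson et al., 2019). Our thresholds occur in an earlier phase, where the weight norm grows like $t^{1/3}$. Kühn et al. (2026) describe such one-third laws, and the boundary layer that causes them, for online learning. It is also well known that the leading noise term cancels over a reshuffled epoch (Gürbüzbalaban et al., 2021; Smith et al., 2021; Beneventano, 2023; Kühn & Rosenow, 2023). We use both ideas and prove the versions that we need.

## 3. Main Results

### 3.1. Preliminaries

Fix a dimension $d\ge3$ and a unit vector $\theta$. Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, with labels $y_i=\operatorname{sign}\langle\theta,x_i\rangle$. Write $v_i=y_ix_i$ and $z_i=\langle\theta,v_i\rangle$. Let $\hat w$ be the unit vector maximizing $\min_i\langle w,v_i\rangle$. The *support vectors* are the examples that attain this minimum. Any subset containing all of them has the same maximum-margin classifier $\hat w$.

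Let $\sigma(x)=(1+e^{-x})^{-1}$ and $\ell_i(w)=-\log\sigma(\langle w,v_i\rangle)$. Write $L_B$ for the average of $\ell_i$ over a batch $B$, and $L$ for the average over the dataset. The scoring run is

$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla L_{B_t}(w_t),$$

with $K$ steps per epoch. We consider three ways to draw batches.

- **Full batch (FB):** every $B_t$ is the whole dataset.
- **With replacement (WR):** every $B_t$ consists of $n/K$ fresh independent uniform indices.
- **Random reshuffling (RR):** every epoch uses a fresh uniform partition into $K\ge2$ equal batches.

The prediction after $k$ epochs is $P_k=\sigma(\langle w_{Kk},v_i\rangle)$. Let $\bar P_k$ and $U_k$ be the mean and the sample standard deviation (with denominator $J-1$) of $P_k,\dots,P_{k+J-1}$. After $T$ epochs, define

$$S^{\mathrm U}_T(i)=\sum_{k=1}^{T-J+1}U_k,\qquad S^{\mathrm D}_T(i)=\sum_{k=1}^{T-J+1}(1-\bar P_k)\,U_k .$$

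These are the Dyn-Unc and DUAL scores multiplied by $T-J+1$, which does not affect the ranking. The *coreset* consists of the $m$ highest-scoring examples, with ties broken arbitrarily.

### 3.2. Sharp Thresholds for the Averaged Scores

We first give the intuition. For $J=2$, the two sums are $1/\sqrt2$ times the total variations of $P_k$ and of $(1-P_k)^2/2$. An easy example that rises from $1/2$ to $1$ therefore collects $1/2$ and $1/8$, in these units. A support vector stays near $1/2$ and collects only its fluctuations, which DUAL weights by $1/2$. To overtake the easy examples, it needs total fluctuation $1/2$ under Dyn-Unc but only $1/4$ under DUAL.

At epoch $k$ the weight norm is of order $R=k^{1/3}$, and a fraction $1/R$ of the data has appreciable gradient. Under WR, one epoch moves a support vector's prediction by about $(nR)^{-1/2}$, which sums to $T^{5/6}/\sqrt n$. Under RR this term cancels. What remains is smaller by a factor $1/R$, the size of the Hessian, and sums to $\sqrt{T/n}$.

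**Theorem 3.1 (Informal).** *Fix a positive pruning ratio. The following hold for both scores with probability tending to one.*

1. *Under FB, the coreset contains no support vector for any $T\le n^{3-\epsilon}$.*
2. *Under WR and RR, the coreset contains no support vector until $(1-\epsilon)T^*$, and contains all of them at $(1+\epsilon)T^*$. Here $T^*$ is an explicit multiple of $n^{3/5}$ for WR and of $n$ for RR.*
3. *The threshold of DUAL is smaller than that of Dyn-Unc. As $\eta\to0$, their ratio tends to $2^{-6/5}$ for WR and to $1/4$ for RR.*

The formal statement and its proof are in Appendix A. The pruning ratio may also tend to one. Under WR, for example, $\Theta(n^{3/5})$ epochs give a coreset of any size $m\gg n^{4/5}$ that determines $\hat w$ exactly.

**Remark.** At the threshold, every support vector still has prediction $1/2+o(1)$. The scores thus identify these examples before the model is confident about any of them, which is a precise sense in which full training is unnecessary.

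### 3.3. Recording Predictions in the Forward Pass

Algorithm 1 of He et al. (2024) records an example's prediction when its batch is processed, which avoids a separate evaluation pass. Under RR this happens inside the epoch, before the leading noise term has canceled.

**Theorem 3.2 (Informal).** *Under RR with forward-pass recording, both scores first retain the support vectors after $\Theta(n^{3/5})$ epochs.*

Hence two ways of logging the same run lead to scoring costs that differ by a factor of order $n^{2/5}$.

## 4. Conclusion

On random separable data, the averaged Dyn-Unc and DUAL scores find the support vectors through minibatch noise. For small learning rates, the difficulty factor halves the amount of noise required, and the batch scheme converts this into a speedup of $2^{6/5}$ or $4$.

The results are asymptotic and concern a linear model with clean labels, fixed dimension, and a fixed number of batches per epoch. They explain the two scores, but do not show that these outperform a snapshot difficulty score. For full batches we prove only a lower bound. We do not analyze Beta sampling and report no experiments. A natural next step is to test whether the batch scheme and the recording time matter similarly for deep networks.

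---

## A. Theoretical Results

### A.1. Formal Statements

**Assumption A.1.** The parameters $d\ge3$, $J\ge2$, $K$ and $\eta\in(0,1]$ are fixed. We let $n\to\infty$ along multiples of $K$, with $1-m/n\to r\in(0,1]$.

The margin $z_i$ has density $f_0(1-z^2)^{(d-3)/2}$ on $[0,1]$, where $f_0$ is the normalizing constant. Put

$$h=\eta K,\qquad A=\frac{\pi^2f_0}{4},\qquad \lambda=\frac{f_0}{2(d-1)},\qquad \gamma=\frac{(\ln2-\frac12)f_0}{d-1}.$$

The sample standard deviation of a window is a norm $\psi$ of its $J-1$ increments. Let $b_J=\mathbb E\,\psi(g)$ for a standard Gaussian vector $g\in\mathbb R^{J-1}$.

We write $\mathbb E_v$ for the population expectation over $v$, with $z=\langle\theta,v\rangle$, and $\mathbb E_n$ for the dataset average. The population trajectory is $\rho_t\theta$, where

$$\rho_0=0,\qquad\rho_{t+1}=\rho_t+\eta G(\rho_t),\qquad G(a)=\mathbb E_v[z\,\sigma(-az)].$$

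The function $G$ is positive and decreasing, and $a^2G(a)\to f_0\int_0^\infty x\sigma(-x)\,dx=A/3$. Hence $\rho_t$ is increasing and concave, and $\rho_t^3/t\to A\eta$.

For $\bullet\in\{\mathrm U,\mathrm D\}$, let $S^\bullet_\infty(z)$ be the score of the infinite sequence $P_k=\sigma(\rho_{Kk}z)$. Let $q_\bullet=\inf\{q:\Pr(S^\bullet_\infty(z)\le q)\ge r\}$ be its $r$-quantile. Define

$$T^*(q)=\begin{cases}\dfrac1h\Big(\dfrac{10A^{1/6}q}{3b_J\sqrt\gamma}\Big)^{6/5}n^{3/5}&\text{(WR)},\\[3mm] \dfrac{48Aq^2}{b_J^2h^3\lambda^2\gamma(1-K^{-2})}\;n&\text{(RR)},\end{cases}$$

and set $T^*_{\mathrm U}=T^*(q_{\mathrm U})$ and $T^*_{\mathrm D}=T^*(2q_{\mathrm D})$.

**Theorem A.2.** *Under Assumption A.1, fix $\epsilon\in(0,1)$ and $\bullet\in\{\mathrm U,\mathrm D\}$.*

1. *Under FB, with probability tending to one, the coreset contains no support vector for any $J\le T\le n^{3-\epsilon}$.*
2. *Consider WR with $m/n^{4/5}\to\infty$, or RR with $m/n^{2/3}\to\infty$. With probability tending to one, the coreset contains no support vector for any $J\le T\le(1-\epsilon)T^*_\bullet$, and contains all of them for every $(1+\epsilon)T^*_\bullet\le T\le 2T^*_\bullet/\epsilon$.*
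3. *The ratio $T^*_{\mathrm D}/T^*_{\mathrm U}$ equals $(2q_{\mathrm D}/q_{\mathrm U})^{6/5}$ for WR and $(2q_{\mathrm D}/q_{\mathrm U})^2$ for RR. Moreover,*
$$0<\frac{2q_{\mathrm D}}{q_{\mathrm U}}\le1-\frac{1}{2(J-1)^{3/2}},\qquad \frac{2q_{\mathrm D}}{q_{\mathrm U}}=\frac12+O(h)\quad\text{as }h\to0 .$$

**Theorem A.3.** *Under Assumption A.1, consider RR with $m/n^{4/5}\to\infty$. Let $P_k$ instead be the prediction for example $i$ just before its batch is used in the $k$-th epoch. There are constants $0<c_1<c_2$ such that, for either score and with probability tending to one, the coreset contains no support vector for any $J\le T\le c_1n^{3/5}$, and contains all of them at $T=\lceil c_2n^{3/5}\rceil$.*

**Notation.** Constants $c,C>0$ do not depend on $n$ or on the time index. We write $\Delta p_k=p_{k+1}-p_k$, $\mathrm{TV}(p)=\sum_k|\Delta p_k|$, and

$$R_t=(1+t)^{1/3},\qquad \omega(R)=\sqrt{R/n}\,\log n,\qquad \mathcal N(a)=\{w:|w-a\theta|\le h+1\},\qquad\Pi=I-\theta\theta^\top.$$

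The *cutoff* is the $m$-th largest score. Every score, and hence the cutoff, is nondecreasing in $T$.

A sample variance is at most half the squared range. Also, the sum of squared deviations from the mean is at least half the squared difference of any two entries. Therefore

$$\frac{|x_1|}{\sqrt{2(J-1)}}\le\psi(x)\le\frac{\|x\|_1}{\sqrt2}.\tag{1}$$

In particular, both scores are at most $J\cdot\mathrm{TV}(P)$.

### A.2. The Dataset and the Full-Batch Trajectory

**Lemma A.4.** *With probability tending to one, the following hold.*

*(a) Let $\varphi(x)$ be one of $e^{-x}$, $\sigma(-x)$, $\sigma'(x)$, $\sigma(-x)^2$ and $\sigma'(x)\sigma(-x)$. Let $Q$ be a monomial of degree at most two, and let $l\in\{0,1\}$. For all $a\ge0$ with $R=1+a\le n$ and all $w\in\mathcal N(a)$,*

$$\big|\mathbb E_n[\varphi(\langle w,v\rangle)z^lQ(v)]-\mathbb E_v[\varphi(az)z^lQ(v)]\big|\le C\,\frac{|w-a\theta|+\omega(R)}{R^{1+l}}.\tag{2}$$

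*(b) There are at most $d$ support vectors, and each has $z_i\le C\log n/n$.*

*(c) The empirical distribution function of the $z_i$ is uniformly within $\log n/\sqrt n$ of the true one.*

*Proof.* (a) Every derivative of $\varphi$ is bounded by a constant times $e^{-x}$, and $\mathbb E_v[z^le^{-az}]\le CR^{-1-l}$. So replacing $w$ by $a\theta$ in the population expectation costs at most $C|w-a\theta|R^{-1-l}$.

For the sampling error, fix a dyadic $R'\ge1$. Write $w=(R'x-1)\theta+u$, with $(x,u)$ in the box $[1,2]\times[-h-1,h+1]^d$. Let $F(x,u)=(\mathbb E_n-\mathbb E_v)[\varphi(\langle w,v\rangle)z^lQ(v)]$. Each partial derivative of the summand of order at most $d+1$ is bounded by $C(1+R'z)^{d+1}e^{-R'z}z^l$. This bound has second moment $O(R'^{-1-2l})$.

The Sobolev inequality on the box gives

$$\mathbb E\sup F^2\le C\sum_{|\alpha|\le d+1}\int\mathbb E(\partial^\alpha F)^2\le\frac{C}{nR'^{1+2l}}.$$

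Thus $\sup|F|>\omega(R')R'^{-1-l}$ has probability $O(\log^{-2}n)$. A union bound over $O(\log n)$ dyadic scales proves (a).

(b) Almost surely no $d+1$ of the $v_i$ lie in one affine hyperplane, which gives the count. We use the $\varepsilon$-net theorem (Blumer et al., 1989): for a class of finite VC dimension, with probability tending to one, every member of measure at least $C\log n/n$ contains a sample point.

Let $\hat\mu=\min_i\langle\hat w,v_i\rangle>0$. The wedge $\{x:\langle\hat w,x\rangle\langle\theta,x\rangle<0\}$ and the slab $\{x:|\langle\hat w,x\rangle|<\hat\mu\}$ contain no sample point. Hence $|\hat w-\theta|+\hat\mu\le C\log n/n$. A support vector has $z_i\le\hat\mu+|\hat w-\theta|$.

(c) This follows from the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

From now on we fix an arbitrary sequence of datasets satisfying Lemma A.4, and probabilities refer to the batches. It suffices to prove the theorems along every such sequence.

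To apply (2), we need the population values. Rotational symmetry and the substitution $x=az$ give

$$\mathbb E_v[\varphi(az)z^l\,\Pi v]=0,\qquad \mathbb E_v[\varphi(az)z^l]\asymp R^{-1-l},\qquad\Pi\,\mathbb E_v[\sigma'(az)vv^\top]\,\Pi\succeq\frac cR\Pi,\tag{3}$$

$$a\,\mathbb E_v[\sigma'(az)vv^\top]\to\lambda\Pi,\qquad a\,\mathbb E_v[\sigma(-az)^2vv^\top]\to\gamma\Pi\qquad(a\to\infty).\tag{4}$$

In (4) we used $\int_0^\infty\sigma'=\frac12$ and $\int_0^\infty\sigma(-x)^2dx=\ln2-\frac12$.

**Lemma A.5.** *Write the FB iterates as $\bar w_t=a_t\theta+u_t$ with $u_t\perp\theta$. Uniformly over $t\le Kn^{3-\epsilon}$,*

$$\Delta a_t=(1+o(1))\Delta\rho_t,\qquad a_t=(1+o(1))\rho_t,\qquad\sum_{t'<t}|\Delta u_{t'}|\le C\omega(R_t).$$

*Proof.* We first show by induction that $1+a_t\le n^{1-\epsilon/4}$ and $|u_t|\le C_1\omega(1+a_t)$, for a suitable $C_1$ and all large $n$. Assume this up to time $t$.

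By (2) with $l=1$, we have $\Delta a_{t'}=\eta G(a_{t'})(1+o(1))$ uniformly for $t'\le t$. Since $G(a)\asymp(1+a)^{-2}$, the sequence $a_{t'}$ is increasing and $1+a_{t'}\asymp R_{t'}$ up to time $t+1$. This preserves the first bound.

Next, $u_{t+1}=(I-\eta\Pi\tilde H\Pi)u_t-\eta\Pi\nabla L(a_t\theta)$, where $\tilde H$ is the average Hessian on the segment from $a_t\theta$ to $\bar w_t$. All Hessians lie between $0$ and $I/4$. With $R=1+a_t$, (2) and (3) give

$$|u_{t+1}|\le(1-c/R)|u_t|+C\omega(R)/R.$$

For large $n$ these constants do not depend on $C_1$, so $C_1=C/c$ closes the induction.

For fixed $t$ we have $a_t\to\rho_t$. Also, $\Delta(a_t^3)\to A\eta$ as $t,n\to\infty$. Hence $a_t/\rho_t\to1$ uniformly in $t\ge1$, and so $G(a_t)/G(\rho_t)\to1$ uniformly. This proves the first two claims.

For the third, let $g_t=\Pi\nabla L(\bar w_t)=-\Delta u_t/\eta$. Then $g_{t+1}=g_t+\Pi\hat H(\theta\,\Delta a_t-\eta g_t)$, where $\hat H$ is the average Hessian on the segment from $\bar w_t$ to $\bar w_{t+1}$. Apply (2) and (3) at each point $w$ of this segment, with $a=\langle\theta,w\rangle$. We obtain $\Pi\hat H\Pi\succeq(c/R_t)\Pi$ and $|\Pi\hat H\theta|\le C\omega(R_t)R_t^{-2}$. Thus

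$$|g_{t+1}|\le(1-c/R_t)|g_t|+C\omega(R_t)R_t^{-4}.$$

Since $R_{t+1}\le R_t+R_t^{-2}$, there is a constant $t_0$ such that, for $t\ge t_0$,

$$\tfrac c2|g_t|\le R_t|g_t|-R_{t+1}|g_{t+1}|+C\omega(R_t)R_t^{-3}.$$

Now sum over time. We have $\sum_{t'<t}\omega(R_{t'})R_{t'}^{-3}\le C\omega(R_t)$, and the bound on $u$ gives $|g_{t'}|\le C\omega(1)$ for $t'\le t_0$. ∎

### A.3. The Stochastic Trajectory

Let $N=n^{3/5}$ for WR and $N=n$ for RR. In this subsection and the next, all epoch indices are $O(N)$. Let $\Phi$ be the map given by $K$ full-batch steps, and write $W_k=w_{Kk}$ and $\bar W_k=\bar w_{Kk}$. Define

$$\nu_k=(nR_k)^{-1/2},\qquad\kappa_k=R_k^{-1}+n^{-1/4},\qquad s_k^2=\begin{cases}\dfrac{h^2\gamma}{n\,(Ah)^{1/3}R_k}&\text{(WR)},\\[3mm]\dfrac{h^3(1-K^{-2})\lambda^2\gamma}{12\,n\,A\,R_k^3}&\text{(RR)}.\end{cases}$$

Thus $s_k\asymp\nu_k$ for WR and $s_k\asymp\nu_k/R_k$ for RR. For $T=O(N)$, we have $\sum_{k<T}s_k=O(1)$ and $\sum_{k<T}s_k^2\to0$.

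**Lemma A.6.** *Suppose an epoch starts at a point $w$ with $|w-\bar W_k|\le n^{-1/4}$ and ends at $\Phi(w)+Z$. Then*

$$\mathbb E|Z|^2\le Cs_k^2,\qquad|\mathbb EZ|\le C\kappa_k\nu_k^2=o(s_k).$$

*Along any sequence of such starting points with $k,n\to\infty$, and of unit vectors $v$ with $\langle\theta,v\rangle\to0$, the law of $\langle v,Z\rangle/s_k$ converges to the standard normal law.*

*Proof.* We drop the index $k$ and put $a=a_{Kk}$. Since $R\le Cn^{1/3}$, we have $\omega(R)=o(n^{-1/4})$, $|w-a\theta|\le2n^{-1/4}$ and $\nu\le C\kappa/R$.

Let $w^j$ and $\bar w^j$ be the stochastic and full-batch iterates started at $w$. Put $\delta^j=w^j-\bar w^j$, so that $Z=\delta^K$. Gradients have norm at most one, so all these iterates lie in $\mathcal N(a)$. On this set the first three derivatives of $\ell_i$ are bounded by $Ce^{-az_i}$. By (2) and (3),

$$\mathbb E_ne^{-az}\le C/R,\qquad|\mathbb E_n[\varphi(\langle w,v\rangle)v]|\le C\kappa/R.\tag{5}$$

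The gradient norm does not increase along full-batch steps, so $|\bar w^j-w|\le C\kappa/R$.

**1) Expansion.** Call the batch average of a function minus its dataset average its *batch error*. If $|F(v_i)|\le e^{-az_i}$, the batch error of $F$ has fourth moment at most $C((nR)^{-2}+n^{-3}R^{-1})\le C\nu^4$. For WR this is the usual moment expansion. It transfers to RR because convex functions of a sample sum have no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).

Let $\xi_j$, $\xi_j^0$ and $\Xi_j$ be the errors on batch $j$ of $\nabla\ell_i(\bar w^j)$, $\nabla\ell_i(w)$ and $\nabla^2\ell_i(\bar w^j)$. They have mean zero and $L^4$ norm $O(\nu)$, and $\|\xi_j-\xi_j^0\|_{L^4}\le C\kappa\nu/R$. Let $H_j=\nabla^2L(\bar w^j)$ and $H=\nabla^2L(w)$. Then $\|H\|\le C/R$ and $\|H_j-H\|\le C\kappa/R^2$.

Let $\chi_j\le1$ be the average of $e^{-az_i}$ over batch $j$. Taylor's theorem gives

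$$\delta^{j+1}-\delta^j+\eta\xi_j=O(\chi_j|\delta^j|),\qquad \delta^{j+1}-\delta^j+\eta\xi_j=-\eta(H_j+\Xi_j)\delta^j+O(\chi_j|\delta^j|^2).\tag{6}$$

Under RR, $\chi_j\le K\,\mathbb E_ne^{-az}\le C/R$ surely. Under WR, $\chi_j$ is independent of $\delta^j$ and $\|\chi_j\|_{L^4}\le C/R$. In both cases the first part of (6) yields

$$\|\delta^j\|_{L^4}\le C\nu,\qquad\delta^j=-\eta\sum_{l<j}\xi_l+O_{L^4}(\nu/R).\tag{7}$$

The last term in (6) is therefore $O_{L^2}(\nu^2/R)$.

**2) Mean.** By (6),

$$\mathbb E\delta^{j+1}=(I-\eta H_j)\mathbb E\delta^j-\eta\,\mathbb E[\Xi_j\delta^j]+O(\nu^2/R).$$

Under WR, $\mathbb E[\Xi_j\delta^j]=0$. Under RR, (7) reduces this term to the quantities $\mathbb E[\Xi_j\xi_l]$ with $l<j$, up to $O(\nu^2/R)$. For two distinct batches of a uniform partition,

$$\mathbb E[\Xi_j\xi_l]=-\frac{\mathbb E_n[\nabla^2\ell_i(\bar w^j)\nabla\ell_i(\bar w^l)]-H_j\nabla L(\bar w^l)}{n-1}.$$

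Since $|v_i|=1$, we have $\nabla^2\ell_i(w)\nabla\ell_i(w)=-\sigma'(\langle w,v_i\rangle)\sigma(-\langle w,v_i\rangle)v_i$. By (5) and the bound on $|\bar w^j-w|$, the numerator is $O(\kappa/R)$. Hence $|\mathbb EZ|\le C\kappa\nu^2$.

**3) Leading term.** We claim that $Z=Z^0+O_{L^2}(\kappa s)$, where

$$Z^0=-\eta\sum_{j=0}^{K-1}\xi_j^0\quad\text{(WR)},\qquad Z^0=\eta^2H\sum_{j=0}^{K-1}(K-1-j)\,\xi_j^0\quad\text{(RR)}.$$

For WR this follows from (7). For RR, summing the second part of (6) gives $Z=-\eta\sum_j\xi_j-\eta\sum_jH_j\delta^j+O_{L^2}(\nu^2)$. The batches partition the dataset, so $\sum_j\xi_j^0=0$ and $\sum_j\xi_j=O_{L^2}(\kappa\nu/R)$. Substituting (7) and using $\nu^2\le C\kappa\nu/R$ proves the claim.

Let $\Sigma$ be the dataset covariance of the gradients $\nabla\ell_i(w)$, so that $\|\Sigma\|\le C/R$. Under WR, $\operatorname{Cov}Z^0=h^2\Sigma/n$.

Under RR, $Z^0$ is a permutation sum. For centered arrays $(\alpha_i),(\beta_i)$ and a uniform permutation $\pi$, the sum $\sum_i\alpha_{\pi(i)}\beta_i$ has variance $\sum\alpha_i^2\sum\beta_i^2/(n-1)$. The coefficients $K-1-j$ have variance $(K^2-1)/12$, so

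$$\operatorname{Cov}Z^0=\frac{h^4(1-K^{-2})}{12(n-1)}H\Sigma H.$$

In both cases, $\mathbb E|Z|^2\le Cs^2$ follows.

**4) Normal limit.** As $k,n\to\infty$, we have $\kappa\to0$ and $a\sim(Ah)^{1/3}R$. By (2), (4) and (5), $aH\to\lambda\Pi$ and $a\Sigma\to\gamma\Pi$. Therefore $\operatorname{Var}\langle v,Z^0\rangle\sim s^2$.

Under WR, $\langle v,Z^0\rangle$ is a multiple of a sum of $n$ bounded independent variables with total variance of order $n/R\to\infty$. Lindeberg's theorem applies.

Under RR, we use the theorem of Hoeffding (1951): the standardized permutation sum is asymptotically normal if

$$n\,\frac{\max_i\alpha_i^2}{\sum_i\alpha_i^2}\,\frac{\max_i\beta_i^2}{\sum_i\beta_i^2}\to0 .$$

Take $\alpha$ to be the centered batch coefficients and $\beta_i=\langle aHv,\nabla\ell_i(w)-\nabla L(w)\rangle$. The displayed quantity is then $O(R/n)$. ∎

We now combine the epochs. Let $V_k=W_k-\bar W_k$, let $\tau$ be the first $k$ with $|V_k|>n^{-1/4}$, and let $\mathcal F_k$ be the history up to $W_k$. For $k<\tau$, put $Z_k=W_{k+1}-\Phi(W_k)$ and $M_k=Z_k-\mathbb E[Z_k\mid\mathcal F_k]$. For $k\ge\tau$, put $M_k=0$.

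**Lemma A.7.** *Let $T=O(N)$, and put $\mathcal E=n^{-3/5}$ for WR and $\mathcal E=n^{-5/6}$ for RR. Then*

$$\max_{k\le T}\mathbb E|V_{k\wedge\tau}|^2\le C\mathcal E,\qquad\Pr(\tau\le T)\to0,\qquad\sum_{k<T}|\Delta V_k-M_k|=o_P(1).$$

*Proof.* For $k<\tau$, write $\Phi(W_k)-\Phi(\bar W_k)=V_k-\Gamma_k$. A full-batch step sends the difference $x$ of two iterates in $\mathcal N(a_{Kk})$ to $x-\hat Hx$, where $0\preceq\hat H\preceq\min(1,C/R_k)I$. Hence

$$|x-\hat Hx|^2\le|x|^2-\langle x,\hat Hx\rangle\le|x|^2-cR_k|\hat Hx|^2.$$

Summing over $K$ steps and applying Cauchy–Schwarz gives $|V_k-\Gamma_k|^2\le|V_k|^2-cR_k|\Gamma_k|^2$. Since $V_{k+1}=V_k-\Gamma_k+Z_k$, Lemma A.6 yields, for $k<\tau$,

$$\mathbb E[|V_{k+1}|^2\mid\mathcal F_k]\le|V_k|^2-cR_k|\Gamma_k|^2+Cn^{-1/4}\kappa_k\nu_k^2+Cs_k^2.$$

We have $\sum_{k<T}\kappa_k\nu_k^2\le C(T^{1/3}+n^{-1/4}T^{2/3})/n\le Cn^{-7/12}$. Also, $\sum_{k<T}s_k^2$ is $O(n^{-3/5})$ for WR and $O(\log n/n)$ for RR. Summing the last display proves the first claim, together with

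$$\mathbb E\sum_{k<T\wedge\tau}R_k|\Gamma_k|^2\le C\mathcal E.$$

Markov's inequality gives $\Pr(\tau\le T)\le Cn^{1/2}\mathcal E\to0$. By Cauchy–Schwarz, $\mathbb E\sum_{k<T\wedge\tau}|\Gamma_k|\le CT^{1/3}\sqrt{\mathcal E}$, which is $O(n^{-1/10})$ for WR and $O(n^{-1/12})$ for RR. Finally, $\Delta V_k-M_k=-\Gamma_k+\mathbb E[Z_k\mid\mathcal F_k]$ for $k<\tau$, and the norms of the conditional means sum to $O(n^{-7/12})$. ∎

### A.4. Limits of the Scores

**Lemma A.8 (Support vectors).** *For $T=O(N)$, every support vector $i$ satisfies $\max_{k\le T}|P_k-\frac12|=o_P(1)$ and*

$$S_T^{\mathrm U}(i)=\frac{b_J}4\sum_{k<T}s_k+o_P(1),\qquad S_T^{\mathrm D}(i)=\frac{b_J}8\sum_{k<T}s_k+o_P(1).$$

*Proof.* There are at most $d$ support vectors, so it suffices to treat one. Its logit is $a_{Kk}z_i+\langle v_i,u_{Kk}\rangle+\langle v_i,V_k\rangle$. By Lemmas A.4(b) and A.5, the first two terms start at zero and have total variation $o(1)$. By Lemma A.7, the logit is therefore uniformly $o_P(1)$.

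Put $X_k=\langle v_i,M_k\rangle$. Since $\sigma'(0)=1/4$ and $\mathbb E\sum_k|X_k|=O(1)$, Lemma A.7 gives $\sum_k|\Delta P_k-X_k/4|=o_P(1)$. By (1),

$$S_T^{\mathrm U}(i)=\frac14\sum_{k=1}^{T-J+1}Y_k+o_P(1),\qquad Y_k=\psi(X_k,\dots,X_{k+J-2}).$$

For $k\ge\tau$, redefine $X_k$ as a fresh centered Gaussian of variance $s_k^2$, and enlarge the filtration accordingly. This changes nothing on $\{\tau>T\}$.

Lemma A.6 holds along arbitrary sequences of starting points. So the conditional law of $X_k/s_k$ given $\mathcal F_k$ converges to the standard normal law, uniformly over $k\ge\log n$ and over histories. We also have $s_{k+1}/s_k\to1$. By successive conditioning, $(X_k,\dots,X_{k+J-2})/s_k$ converges in the same sense to a standard Gaussian vector. Its conditional second moments are bounded, so

$$\mathbb E[Y_k\mid\mathcal F_k]=(b_J+o(1))s_k$$

uniformly over this range. The indices $k<\log n$ contribute $O(\log n/\sqrt n)$.

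The variables $Y_k-\mathbb E[Y_k\mid\mathcal F_k]$ are orthogonal when their indices differ by at least $J-1$. Their sum thus has variance $O(\sum_ks_k^2)=o(1)$. This proves the formula for $S^{\mathrm U}_T$. The formula for $S_T^{\mathrm D}$ follows because $1-\bar P_k=\frac12+o_P(1)$ uniformly. ∎

**Lemma A.9 (Cutoff).** *(a) Under FB, WR or RR, there is $c_0>0$ such that, with probability tending to one, the cutoff is at least $c_0$ for all $T\ge J$.*

*(b) Under WR or RR, if $T\asymp N$ and $mN^{1/3}/n\to\infty$, the cutoff converges in probability to $q_\bullet>0$.*

*Proof.* (a) For fixed $t$, Lemma A.5 and (7) show that $w_t\to\rho_t\theta$ in probability. So the score of the first window is, uniformly in $i$, within $o_P(1)$ of a continuous function of $z_i$ that is positive on $(0,1]$. Choose $z_0>0$ with $\Pr(z\ge z_0)>1-r$. For large $n$, more than $m$ examples have $z_i\ge z_0$, and their first-window scores are bounded below.

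(b) Choose $\zeta=\zeta_n$ with $N^{-1/3}\ll\zeta\ll m/n$. By Lemma A.4(c), only $o(m)$ examples have $z_i<\zeta$. We show that

$$\max_{i:\,z_i\ge\zeta}|S_T^\bullet(i)-S_\infty^\bullet(z_i)|=o_P(1).\tag{8}$$

For $|\beta|\le1$, the function $\sigma(x+\beta)-\sigma(x)$ has $x$-derivative $O(|\beta|e^{-x})$ and $\beta$-derivative $O(e^{-x})$. So, for nondecreasing $x_k\ge0$ and $|\beta_k|\le1$,

$$\mathrm{TV}\big(\sigma(x_k+\beta_k)-\sigma(x_k)\big)\le C\max_k|\beta_k|+C\sum_ke^{-x_k}|\Delta\beta_k|.\tag{9}$$

Take $x_k=a_{Kk}z_i$ and $\beta_k=\langle v_i,u_{Kk}+V_k\rangle$. By Lemmas A.5 and A.7, the right side is at most

$$o_P(1)+C\sum_{k<T}e^{-a_{Kk}\zeta}|M_k|,$$

uniformly over $z_i\ge\zeta$. The expectation of this sum tends to zero. Indeed, for fixed $\epsilon'\in(0,1)$, the indices $k\le\epsilon'N$ contribute $O(\sqrt{\epsilon'})$, and the exponential tends to zero uniformly on the remaining indices.

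Next, interpolate $a_t$ and $\rho_t$ linearly in $t$. By Lemma A.5, the time derivative of $\sigma(a_tz)-\sigma(\rho_tz)$ is bounded in absolute value by $o(1)(1+\rho_tz)e^{-\rho_tz/2}z\dot\rho_t$. Its integral is $o(1)$, uniformly in $z$.

Writing $p_k=\sigma(\rho_{Kk}z_i)$, we have shown that $\mathrm{TV}(P-p)=o_P(1)$ on $0\le k\le T$. Since $P_0=p_0$ and $\mathrm{TV}(p)\le\frac12$, (1) shows that the scores of $P$ and $p$ differ by at most $2J\,\mathrm{TV}(P-p)$. The later windows add at most $J(1-p_{T-J+2})$ to the score of $p$, which is $o(1)$ because $T^{1/3}\zeta\to\infty$. This proves (8).

The series defining $S^\bullet_\infty$ converges locally uniformly on $(0,1]$. So $S_\infty^\bullet$ is continuous, positive and bounded there. Hence $q_\bullet>0$, and the support of the law of $S^\bullet_\infty(z)$ is an interval.

Fix $\epsilon'>0$. By definition, $\Pr(S_\infty^\bullet>q_\bullet-\epsilon')>1-r$. If $r<1$, the interval property gives $\Pr(S_\infty^\bullet>q_\bullet+\epsilon')<1-r$. If $r=1$, then $q_\bullet=\sup S_\infty^\bullet$, so by (8) only the $o(m)$ exceptional examples can score above $q_\bullet+\epsilon'$. In either case, (8) and Lemma A.4(c) give the claim. ∎

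### A.5. Proof of Theorem A.2

**Part 1.** Let $T\le n^{3-\epsilon}$. By Lemmas A.4(b) and A.5, the FB logit of a support vector has total variation at most

$$CR_T\frac{\log n}{n}+C\omega(R_T)=O(n^{-\epsilon/6}\log n).$$

Both of its scores are therefore $o(1)$. By Lemma A.9(a), they lie below the cutoff.

**Part 2.** For $T\asymp N$, direct summation gives

$$\sum_{k<T}s_k\sim\frac65\,\frac{\sqrt\gamma\,(hT)^{5/6}}{A^{1/6}\sqrt n}\quad\text{(WR)},\qquad\sum_{k<T}s_k\sim\sqrt{\frac{h^3(1-K^{-2})\lambda^2\gamma\,T}{3An}}\quad\text{(RR)}.$$

Let $\alpha=5/6$ for WR and $\alpha=1/2$ for RR. By Lemma A.8 and the definition of $T_\bullet^*$, for each fixed $x>0$ every support vector has score $x^\alpha q_\bullet+o_P(1)$ at time $T\sim xT_\bullet^*$. By Lemma A.9(b), the cutoff at that time is $q_\bullet+o_P(1)$.

Choose $x_0\in(0,1-\epsilon)$ with $x_0^\alpha q_\bullet<c_0$. Monotonicity in $T$ now covers three ranges.

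- For $J\le T\le x_0T^*_\bullet$, the support vectors score below $c_0$, and hence below the cutoff.
- For $x_0T_\bullet^*\le T\le(1-\epsilon)T_\bullet^*$, they score at most $(1-\epsilon)^\alpha q_\bullet+o_P(1)$, while the cutoff is at least $q_\bullet-o_P(1)$.
- For $(1+\epsilon)T_\bullet^*\le T\le2T_\bullet^*/\epsilon$, they score at least $(1+\epsilon)^\alpha q_\bullet-o_P(1)$, while the cutoff is at most $q_\bullet+o_P(1)$.

**Part 3.** The formulas for the ratio follow from the definition of $T^*$. Fix $z\in(0,1]$ and let $p_k=\sigma(\rho_{Kk}z)$, which increases from $\frac12$ to $1$. The mean of window $k$ is at least $(p_k+p_{k+1})/2$. By (1) and telescoping,

$$S_\infty^{\mathrm U}-2S_\infty^{\mathrm D}\ge\sum_{k\ge1}\frac{(p_k+p_{k+1}-1)\Delta p_k}{\sqrt{2(J-1)}}=\frac{p_1(1-p_1)}{\sqrt{2(J-1)}},\qquad S_\infty^{\mathrm U}\le\frac{(J-1)(1-p_1)}{\sqrt2}.$$

Since $p_1\ge\frac12$, we get $2S_\infty^{\mathrm D}\le(1-\frac12(J-1)^{-3/2})S_\infty^{\mathrm U}$ for every $z$. The quantiles inherit this inequality.

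For the limit $h\to0$, note that $p_k$ is concave in $k$ and that $\Delta p_k\le h$. Let $c_J=\psi(1,\dots,1)>0$. By (1),

$$|U_k-c_J\Delta p_k|\le J(\Delta p_k-\Delta p_{k+J-2}).$$

These errors telescope to $O(h)$. Also, the mean of window $k$ is $(p_k+p_{k+1})/2+O(h)$. Therefore, uniformly in $z$,

$$S^{\mathrm U}_\infty=c_J(1-p_1)+O(h)=\frac{c_J}2+O(h),\qquad S_\infty^{\mathrm D}=c_J\frac{(1-p_1)^2}2+O(h)=\frac{c_J}8+O(h).$$

Hence $2q_{\mathrm D}/q_{\mathrm U}=\frac12+O(h)$. ∎

### A.6. Proof of Theorem A.3

Let $T\sim xn^{3/5}$ for a fixed $x>0$. We apply Lemmas A.6 and A.7 for RR with horizon $n$, so their constants do not depend on $x$.

In the epoch starting at $W_k$, let $j_k\in\{0,\dots,K-1\}$ be the batch containing example $i$. Let $\delta_k^j$ be the deviations from the proof of Lemma A.6. For $k<\tau$, Hessians in this epoch are $O(1/R_k)$, so the recorded weight vector is

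$$\bar w_{Kk+j_k}+\delta_k^{j_k}+V_k+O(|V_k|/R_k).\tag{10}$$

By Lemmas A.6 and A.7,

$$\mathbb E\sum_{k<T}|M_k|=O(\sqrt{T/n})=o(1),\qquad\mathbb E\sum_{k<T\wedge\tau}\frac{|V_k|}{R_k}=O(n^{-5/12}T^{2/3})=O(n^{-1/60}).$$

So the last two terms of (10) have size and total variation $o_P(1)$, uniformly in $i$. By (7) and $\sum_{k<T}\nu_k^2\to0$, we also have $\max_{k,j}|\delta_k^j|=o_P(1)$.

**1) The cutoff.** The proof of Lemma A.9(a) still applies, because the recording times are strictly increasing and have finitely many possible patterns in the first window. Thus the cutoff is at least a constant $c_0>0$.

For an upper bound, choose $n^{-1/5}\ll\zeta\ll m/n$ and apply (9) to (10). Uniformly over $z_i\ge\zeta$,

$$\mathrm{TV}(P)\le\frac12+o_P(1)+C\sum_{k<T-1}e^{-a_{Kk}\zeta}\Big(\max_j|\delta_k^j|+\max_j|\delta_{k+1}^j|\Big).$$

Since $\sum_{k<T}\nu_k\asymp T^{5/6}/\sqrt n$, the last sum is $o_P(1)$ by the argument following (9). So, with probability tending to one, all but $o(m)$ examples score at most $J$, and the cutoff lies in $[c_0,J]$.

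**2) The support vectors.** Fix a support vector and let $X_k=\langle v_i,\delta_k^{j_k}\rangle$. By (10) and Lemmas A.4(b) and A.5, its recorded logit is uniformly $o_P(1)$. It differs from $X_k$ by a sequence of total variation $o_P(1)$. By (1), each score lies between two positive constant multiples of $\sum_k|\Delta X_k|$, up to $o_P(1)$.

Suppose $\log n\le k<\tau-1$ and condition on $\mathcal F_{k+1}$, which determines $X_k$. With probability $1/K$ we have $j_{k+1}=0$, and then $X_{k+1}=0$. With probability $1/K$ we have $j_{k+1}=1$. In that case $X_{k+1}=-\eta\langle v_i,\xi_0^0\rangle$, and the first batch is a uniform subset of the other $n-1$ examples. The variance formula and the normal limit for permutation sums in Lemma A.6 show that this variable is asymptotically normal, with standard deviation of order $\nu_k$.

By the triangle inequality,

$$\mathbb E\big[|\Delta X_k|\mid\mathcal F_{k+1}\big]\ge\frac1K\,\mathbb E\big[|X_{k+1}|\mid\mathcal F_{k+1},\,j_{k+1}=1\big]\ge c\nu_k.$$

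By (7), $|\Delta X_k|\,\mathbf 1\{k+1<\tau\}$ has second moment $O(\nu_k^2)$. The associated martingale therefore has variance $o(1)$, and

$$\sum_k|\Delta X_k|\ge c\,x^{5/6}-o_P(1).$$

In the other direction, $\sum_k|\Delta X_k|\le2\sum_k|X_k|$, and $\mathbb E[|X_k|\mid\mathcal F_k]\le C\nu_k$ for $k<\tau$. The same martingale argument gives $\sum_k|\Delta X_k|\le Cx^{5/6}+o_P(1)$.

Thus each score of a support vector lies between $c\,x^{5/6}-o_P(1)$ and $Cx^{5/6}+o_P(1)$, with $c$ and $C$ independent of $x$. Choose $c_1$ with $Cc_1^{5/6}<c_0$ and $c_2>c_1$ with $c\,c_2^{5/6}>J$. Monotonicity of the scores in $T$ completes the proof. ∎
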